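# When Self-Consuming Loops Cannot Collapse: A Sharp Threshold for Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are now trained on corpora in which the outputs of earlier models keep piling up. Keeping all past data is widely believed to prevent model collapse. The available proofs, however, need special distributions, regular parametric families over a limited number of generations, or a steady supply of new real data. We remove these restrictions for likelihood-based training. Consider any class of densities, any amount of synthetic data, and any fine-tuning procedure that does not increase the training loss. We bound the Hellinger error of *all generations simultaneously* by the initial excess training loss and a series formed from the minimax regret of the class. The bound covers non-identifiable neural models and gives the clean-data minimax rate for sufficiently smooth Hölder classes. A matching lower bound shows that convergence of this series is the exact worst-case threshold for collapse. We then study self-correction. Idealized correction of any strength preserves the bound when likelihood ratios are bounded, while a perfect validity filter can cost a factor logarithmic in the corpus size. If old synthetic data is discarded, no finite correction strength gives a comparable guarantee.

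## 1 Introduction

A generative model that is repeatedly retrained on its own samples can drift arbitrarily far from the distribution it was meant to learn (Shumailov et al., 2024; Alemohammad et al., 2024). Two remedies have received much attention.

The first is to *correct* the synthetic data. Building on Bertrand et al. (2024), Gillman et al. (2024) prove that an idealized corrector improves the stability of retraining. They assume a smooth model, a nondegenerate optimum, an initialization close to that optimum, and a small share of synthetic data. They conjecture that correction allows the last two requirements to be relaxed.

The second is to *accumulate* the data, so that nothing is thrown away. This keeps the error bounded in linear regression (Gerstgrasser et al., 2024). Barzilai and Shamir (2025) extend the conclusion to regular parametric families, for a number of generations limited by the real sample size. They also construct families in which maximum likelihood is consistent on real data and the accumulating loop nevertheless collapses.

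These results leave the main question open. Neural models typically have singular Fisher information, their training does not find a global optimum, and nobody controls how much synthetic data enters a corpus. Which property of a model class rules out collapse under such conditions?

We answer in terms of a classical quantity, the minimax log-loss regret $R_N$ of the class on $N$ points. Let $n$ be the number of real samples. Our **main theoretical findings** are:

1. With accumulated data, the Hellinger error over infinitely many generations is at most of order $\sum_{j\ge0}\sqrt{(R_{2^jn}+2)/(2^jn)}$, plus a term for the initial excess loss. No smoothness, convexity, identifiability, correct specification or global optimization is needed (Theorem 4.3).
2. This bound is optimal up to a constant over classes with a given regret profile. For instance, $R_N=O(N/\log^aN)$ rules out collapse when $a>2$ and does not when $a\le2$ (Theorem 5.1).

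Our **findings on self-correction** are:

1. Under bounded likelihood ratios, the same bound holds with idealized correction of any strength, for every augmentation percentage and initialization (Theorem 4.6).
2. When only the latest synthetic batch is kept, a small model class can collapse at every positive augmentation percentage and every finite correction strength (Theorem 6.1).
3. Rejecting invalid samples costs at most a factor logarithmic in the corpus size, and such a factor is unavoidable (Theorem 7.1 and Proposition 7.2).

## 2 Related Work

### 2.1 Training Generative Models on Accumulated Data

Dey and Donoho (2024) extend the bounded-variance phenomenon of Gerstgrasser et al. (2024) to exponential families, with the number of generations fixed as $n\to\infty$. The closest result to ours is that of Barzilai and Shamir (2025). It assumes sub-Gaussian scores, bounded second and third derivatives, positive definite Fisher information, and $n$ at least polylogarithmic in the number of generations. Jin and Yu (2026) treat a high-dimensional ranking model for polynomially many generations.

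Bounds valid at every generation are known for explicit estimators, such as empirical frequencies (Kanabar and Gastpar, 2025), sample means (Amin et al., 2026), and Gaussian means and covariances (Turgeman and Tirer, 2026). Wang et al. (2026) allow general learners. They require a uniform rate over a convex class of distributions and fresh real data in each round, and their convergence exponent vanishes with the fresh fraction. Our main theorem uses neither convexity nor fresh data.

### 2.2 Correcting Synthetic Data

Besides the corrector of Gillman et al. (2024), interventions that have been analyzed include curation by a reward (Ferbach et al., 2024) and verification (Feng et al., 2024; Sheen and Zhou, 2026). The verification papers study when filtering helps in classification or regression. We bound how far filtering can move an arbitrary density model over many generations.

### 2.3 Likelihood Inequalities

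Our proofs draw on several established ideas. Lemma A.1 is a form of the folklore fact that follow-the-leader has nonnegative regret; see Cesa-Bianchi and Lugosi (2006) for such inductions. Comparing a maximized likelihood with a running plug-in likelihood is central to universal inference (Wasserman et al., 2020). Converting likelihood ratios into Hellinger bounds through nets and midpoint densities is classical (Birgé and Massart, 1993; Wong and Shen, 1995). The formula for $R_N$ is due to Shtarkov (1987), and Lemma A.3 is a sequential use of its data-processing property, familiar from maximal leakage (Issa et al., 2020).

## 3 Overall Training Procedure

Let $\mathcal F$ be a class of probability densities. The real data $X_1,\dots,X_n$ are i.i.d. from a density $p_{\rm data}$, which need not belong to $\mathcal F$.

> **Algorithm 1: Iterative fine-tuning on accumulated data**
>
> **Input:** real data, class $\mathcal F$, correction map $\pi$, batch sizes $m_1,m_2,\ldots\ge1$.
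>
> Fit any $p_0\in\mathcal F$ to the real data, and set $N_0=n$.
>
> **For** $t=1,2,\dots$:
> 1. Draw $m_t$ independent samples from $\pi p_{t-1}$ and append them to the corpus, which becomes $X_1,\dots,X_{N_t}$ with $N_t=N_{t-1}+m_t$.
> 2. Fine-tune $p_{t-1}$ on the whole corpus to obtain $p_t\in\mathcal F$.

The augmentation percentages $\lambda_t=m_t/n$ are unrestricted and may depend on the past. The learner need not know which samples are real. We consider three correction maps:

- **No correction:** $\pi p=p$.
- **Idealized correction of strength $\gamma$:** $\pi_\gamma p=(p+\gamma p_{\rm data})/(1+\gamma)$. When $p_{\rm data}\in\mathcal F$, this is the corrector of Gillman et al. (2024).
- **Verification:** $\pi_Vp=p(\cdot\mid V)$, where $V$ is a set of valid points.

## 4 Theoretical Analysis

### 4.1 Preliminaries

All densities are finite-valued and taken with respect to one $\sigma$-finite measure. Suprema and training rules are assumed measurable. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Hellinger distance $H$ dominates total variation.

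**Definition 4.1.** The *minimax regret* of $\mathcal F$ and its *accumulated complexity* are
$$R_N(\mathcal F)=\log\int\sup_{q\in\mathcal F}\prod_{k=1}^Nq(x_k)\,dx_1\cdots dx_N,\qquad 
\mathcal E_n(\mathcal F)=\sum_{j=0}^\infty\sqrt{\frac{R_{2^jn}(\mathcal F)+2}{2^jn}}.$$
The *initial excess loss* is
$$K_0=\max\Big\{0,\ \frac1n\sum_{k=1}^n\log\frac{p_{\rm data}(X_k)}{p_0(X_k)}\Big\}.$$

#### 4.1.1 Understanding the complexity $\mathcal E_n$

The regret measures how much the class can overfit $N$ points. The series $\mathcal E_n$ has one term for each doubling of the corpus. If $R_N=O(N^a)$ with $0\le a<1$, then $\mathcal E_n^2=O(n^{a-1})$, the same bound as for the first term alone.

#### 4.1.2 Understanding the excess loss $K_0$

We have $K_0=0$ whenever $p_0$ fits the real data at least as well as the truth does. This includes maximum likelihood in a correctly specified class. Under misspecification, maximum likelihood gives $\mathbb EK_0\le\inf_{q\in\mathcal F}\mathrm{KL}(p_{\rm data}\|q)+1/n$. Indeed, for each $q$, the negative part of $\sum_{k\le n}\log(p_{\rm data}/q)(X_k)$ has mean at most one.

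### 4.2 Assumptions

The main theorem makes a single assumption about training.

**Assumption 4.2 (Descent).** For every $t\ge1$,
$$\sum_{k\le N_t}\log p_t(X_k)\ \ge\ \sum_{k\le N_t}\log p_{t-1}(X_k).$$

Exact maximum likelihood satisfies this. So does any optimizer that starts at the previous checkpoint and returns the checkpoint with the lowest training loss, the starting one included.

### 4.3 Iterative Fine-Tuning without Correction

**Theorem 4.3 (Stability for arbitrary model classes).** *Run Algorithm 1 without correction, under Assumption 4.2. There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{t\ge0}H(p_t,p_{\rm data})\le C\left(\sqrt{K_0}+\mathcal E_n(\mathcal F)+\sqrt{\frac{\log(1/\delta)}n}\right).\tag{1}$$
*If $\mathcal E_n(\mathcal F)<\infty$, then $p_t$ converges in Hellinger distance almost surely on $\{K_0<\infty\}$.*

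The proof is in Appendix A.

**Remark 4.4.** The mechanism is easiest to see when $\mathcal F$ is finite. Let $f_k$ be the density that generated $X_k$. Telescoping Assumption 4.2 gives
$$\sum_{k\le N_t}\log\frac{p_t}{f_k}(X_k)\ge-nK_0 .$$
So the current model explains the corpus essentially as well as the entire sequence of sources that produced it.

For each fixed $q$, the product $\prod_{k\le N}\sqrt{(q/f_k)(X_k)}\,e^{H^2(q,f_k)/2}$ is a supermartingale. By Ville's inequality and a union bound over $q$, with probability at least $1-\delta$, for all $t$,
$$nH^2(p_t,p_{\rm data})+\sum_{s=1}^tm_sH^2(p_t,p_{s-1})\le nK_0+2\log(|\mathcal F|/\delta).\tag{2}$$
For infinite classes the right side grows with the corpus, and the first term on the left eventually says nothing. The second term then keeps each model close to its ancestors, which we exploit once per doubling.

**Corollary 4.5.** *In the setting of Theorem 4.3, with probability at least $1-\delta$,*
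$$\sup_{t\ge0}H^2(p_t,p_{\rm data})\le C\big(K_0+r_n+\log(1/\delta)/n\big)$$
*in each case below. The constant is absolute in (a) and (b), and depends on the class parameters in (c) and (d).*

- *(a) **Finite precision.** Each model is described by $b$ bits, and $r_n=b/n$.*
- *(b) **Lipschitz parameterization.** The parameter $\theta$ ranges over a subset of a ball of radius $r$ in $\mathbb R^d$, each map $\theta\mapsto\log p_\theta(x)$ is $L$-Lipschitz, and $r_n=d\log(e+rLn)/n$.*
- *(c) **Hölder classes.** The densities live on $[0,1]^d$, take values in $[1/B,B]$, and have $\beta$-Hölder norm at most $B$ with $\beta>d/2$. Here $r_n=n^{-2\beta/(2\beta+d)}$.*
- *(d) **Regular families.** The parameter set is convex in $\mathbb R^d$ and $p_{\rm data}=p_{\theta^\star}$. For all $\theta,x,u$, we have $H(p_\theta,p_{\theta^\star})\ge c\|\theta-\theta^\star\|$, $\|\nabla^2_\theta\log p_\theta(x)\|\le L$, and $\mathbb E_{p_\theta}e^{\langle u,\nabla_\theta\log p_\theta\rangle}\le e^{L\|u\|^2}$. Here $r_n=1/n$.*

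The proof is in Appendix A.4. Part (b) covers softmax networks with bounded weights and locally Lipschitz layers on token sequences of bounded length, whatever their Fisher information. The rate in (c) is the minimax rate for $n$ clean samples (Yang and Barron, 1999). Part (d) uses conditions of the kind imposed by Barzilai and Shamir (2025) and places no limit on the number of generations.

### 4.4 Iterative Fine-Tuning with Correction

A corrector breaks the argument of Remark 4.4, because the data no longer come from the fitted model. A different argument recovers the bound.

**Theorem 4.6 (Stability under idealized correction).** *Suppose that $p_{\rm data}\in\mathcal F$ and that $q\le Bq'$ pointwise for all $q,q'\in\mathcal F$. Run Algorithm 1 with $\pi_\gamma$, for any $\gamma\ge0$, under Assumption 4.2. Then (1) holds with probability at least $1-\delta$, with $C$ depending only on $B$.*

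The proof is in Appendix B. For accumulated data, this gives stability without the two restrictions that Gillman et al. (2024) hoped to relax. It does not give the geometric contraction that appears in their conjecture. The next example shows that the ratio condition cannot simply be dropped.

**Example 4.7 (Correction can cause collapse).** On four points $a,b,c,d$, let $\mathcal F$ consist of the uniform distribution $u$ and
$$p_{\rm data}=(1-2/n-4^{-3n},\ 2/n,\ 0,\ 4^{-3n}),\qquad p'=(1-1/n,\ 0,\ 1/n,\ 0).$$
Use maximum likelihood and $m_t=n$. Without correction, (2) bounds the squared error by $2\log(3/\delta)/n$ forever.

With probability tending to $e^{-2}$, all real samples equal $a$, so $p_0=p'$. Under $\pi_1$, the first batch then contains both $b$ and $c$ with probability bounded away from zero. From that point on only $u$ has positive likelihood.

Pointwise repair can fail too. Suppose we fix $a,b,d$ and send the impossible point $c$ to the likelier point $d$. If $p_0=p'$, the first corrected batch contains $d$ with probability at least $1-1/e$. The likelihoods of $p'$, $p_{\rm data}$ and $u$ are then $0$, at most $4^{-3n}$, and $4^{-2n}$. Hence $p_1=u$.

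## 5 Toy Example: A Gaussian That Memorizes

One might hope to replace the series $\mathcal E_n$ by its first term. The next theorem shows that this is impossible.

**Theorem 5.1 (Sharpness).** *For each $\kappa\in(0,1/2)$ there are $c_\kappa,C_\kappa>0$ with the following property. Let $n\ge2$, and let $\epsilon:[n,\infty)\to(0,1]$ be nonincreasing, with $N^\kappa\epsilon(N)$ nondecreasing and $n\epsilon(n)^2\ge C_\kappa\log n$. Then there are a class $\mathcal F$ and $p_{\rm data}\in\mathcal F$ such that:*

1. *$R_N(\mathcal F)\le2N\epsilon(N)^2$ for all $N\ge n$.*
2. *Algorithm 1, with exact maximum likelihood, $m_t=n$ and no correction, satisfies with probability at least $1/2$*
$$\sup_tH(p_t,p_{\rm data})\ge c_\kappa\min\Big\{1,\ \sum_{j\ge0}\epsilon(2^jn)\Big\}.$$

The proof is in Appendix C. Each model has a Gaussian coordinate and a second coordinate on which it can memorize training points. Larger memories are available only to models with larger Gaussian means. Whenever the corpus doubles, maximum likelihood accepts a small shift of the mean in exchange for more memory, and the next synthetic batches make that shift permanent.

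For these classes, Theorem 4.3 gives an upper bound of the same order. Taking $\epsilon(N)^2=\log^{-a}N$ locates the threshold. If $a>2$, every class with this regret profile has all-time error $O(\log^{1-a/2}n)$ in probability when $K_0=0$. If $0<a\le2$, the error of generation zero still vanishes, by (5) below. Yet for every large $n$, some such class later reaches constant error.

## 6 Toy Example: Discarding Old Synthetic Data

Bertrand et al. (2024) and Gillman et al. (2024) train on the real data together with only the latest $\lfloor\lambda n\rfloor$ synthetic points. We call this the *discarding loop*. It keeps the real fraction constant, whereas Algorithm 1 sends that fraction to zero. Even so, it admits no analogue of Theorem 4.3.

**Theorem 6.1 (Collapse of the discarding loop).** *Fix $\lambda>0$ and $0\le\gamma<\infty$. For all large $n$ there is a finite class $\mathcal F\ni p_{\rm data}$ with $\log|\mathcal F|=O(\log^2n)$ for which the following holds. With probability $1-o(1)$, the discarding loop with exact maximum likelihood and correction $\pi_\gamma$ satisfies*
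$$\mathrm{TV}(p_0,p_{\rm data})=O(\log n/n)\qquad\text{and}\qquad\mathrm{TV}(p_{n-1},p_{\rm data})\ge1/2 .$$
*The implied constants depend on $\lambda$ and $\gamma$.*

The proof is in Appendix D. On the same class, the uncorrected accumulating loop has squared Hellinger error $O(\log^2n/n)$ forever, with high probability, by (2). Old synthetic samples carry no additional information about $p_{\rm data}$. They matter because a model that gained likelihood by overfitting them must keep fitting them or give that gain back.

## 7 A Verifier as Self-Correction Function

Idealized correction requires samples from the truth. Expert knowledge, such as a physics simulator or a compiler, more often provides a validity test. We model this by a set $V$ with $p_{\rm data}(V)=1$ and $q(V)>0$ for all $q\in\mathcal F$. Samples outside $V$ are rejected and redrawn. Write $\mathcal F_V=\{q(\cdot\mid V):q\in\mathcal F\}$.

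**Theorem 7.1 (Stability under verification).** *Run Algorithm 1 with $\pi_V$ under Assumption 4.2, and put*
$$\Gamma=K_0+\sum_{j\ge0}\frac{R_{2^jn}(\mathcal F_V)+2}{2^jn}+\frac{\log(1/\delta)}n .$$
*There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $t$,*
$$p_t(V^c)\le C\Gamma\qquad\text{and}\qquad H^2(p_t,p_{\rm data})\le C\Gamma\,\big(1+\log(N_t/n)\big).$$

No likelihood-ratio condition is needed. When $\Gamma$ is small, invalid outputs remain rare forever, and collapse requires a corpus exponentially large in $1/\Gamma$. It can occur at exponential sizes, because filtering rewards a model for trading accuracy against validity.

**Proposition 7.2.** *Let $4\le\tau\le n$. There is a one-parameter class containing $p_{\rm data}$, with $R_N(\mathcal F)$ and $R_N(\mathcal F_V)$ at most $2\log(N+1)$, for which the following holds. With exact maximum likelihood, $m_t=1$ and verification, there is probability at least an absolute constant that*
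$$\max_{t:\,N_t\le\lceil ne^\tau\rceil}H^2(p_t,p_{\rm data})\ge\frac{\tau}{36n}.$$

Both results are proved in Appendix E. On this class, Theorem 7.1 is tight up to a factor of $\log n$. Taking $\tau=n$, the verified loop reaches constant error, while the unverified loop has all-time squared error $O(\log n/n)$ in probability.

## 8 Conclusion

For likelihood training on accumulated data, a bound on the capacity of the model class is enough to rule out collapse, and we have identified the worst-case threshold. The amount of synthetic data, the number of generations and the shape of the loss landscape do not enter the guarantee. Correction needs more care: outside regular local regimes it cannot replace accumulation, and it can destabilize a loop that was stable without it.

Our results concern exact sampling and equally weighted log-likelihood. They do not cover low-temperature sampling or surrogate objectives such as denoising losses, and they are informative only when the real sample size exceeds the regret of the class. Sharpness is over classes with a given regret profile, so a particular class may behave better. Extending the theory to surrogate objectives, and finding conditions under which pointwise repair is safe, are natural next steps.

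## References

- Alemohammad, S., et al. Self-consuming generative models go MAD. ICLR, 2024.
- Amin, K., Bie, A., Kong, W., Syed, U., and Vassilvitskii, S. Learning from synthetic data: Limitations of ERM. arXiv:2601.15468, 2026.
- Barzilai, D. and Shamir, O. When models don't collapse: On the consistency of iterative MLE. NeurIPS, 2025.
- Bertrand, Q., Bose, A. J., Duplessis, A., Jiralerspong, M., and Gidel, G. On the stability of iterative retraining of generative models on their own data. ICLR, 2024.
- Birgé, L. and Massart, P. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.
- Cesa-Bianchi, N. and Lugosi, G. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 2001.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Dey, A. and Donoho, D. Universality of the $\pi^2/6$ pathway in avoiding model collapse. Preprint, 2024.
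- Feng, Y., Dohmatob, E., Yang, P., Charton, F., and Kempe, J. Beyond model collapse: Scaling up with synthesized data requires verification. arXiv:2406.07515, 2024.
- Ferbach, D., Bertrand, Q., Bose, A. J., and Gidel, G. Self-consuming generative models with curated data provably optimize human preferences. NeurIPS, 2024.
- Gerstgrasser, M., et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. COLM, 2024.
- Gillman, N., Freeman, M., Aggarwal, D., Hsu, C.-H., Luo, C., Tian, Y., and Sun, C. Self-correcting self-consuming loops for generative model training. ICML, 2024.
- Issa, I., Wagner, A. B., and Kamath, S. An operational approach to information leakage. *IEEE Trans. Inform. Theory*, 2020.
- Jin, Y. and Yu, M. Maximum likelihood estimation for entity ranking under iterative synthetic data augmentation. arXiv:2609.32987, 2026.
- Kanabar, M. and Gastpar, M. Model non-collapse: Minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273, 2025.
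- Kolmogorov, A. N. and Tikhomirov, V. M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- Opper, M. and Haussler, D. Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*, 1999.
- Sheen, H. and Zhou, H. H. Statistical analysis of synthetic data with verification: A linear regression framework. arXiv:2610.40254, 2026.
- Shtarkov, Y. M. Universal sequential coding of single messages. *Problems Inform. Transmission*, 1987.
- Shumailov, I., et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.
- Turgeman, R. and Tirer, T. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.
- Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- Wang, K., Niu, H., and Li, D. Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training. arXiv:2602.16065, 2026.
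- Wasserman, L., Ramdas, A., and Balakrishnan, S. Universal inference. *PNAS*, 2020.
- Wong, W. H. and Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.
- Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## Appendix A. Mathematical Theory: The Proof of Theorem 4.3

### A.1 Mathematical Setup and Notation

We index by samples. Put $f_k=p_{\rm data}$ for $k\le n$, and $f_k=p_t$ for $N_t<k\le N_{t+1}$. Let $g_k$ be the conditional density of $X_k$ given the past. Thus $g_k=p_{\rm data}$ for $k\le n$, and $g_k=\pi f_k$ afterwards. We condition on the learner's independent random seed, so $f_k$ and $g_k$ are functions of $X_1,\dots,X_{k-1}$.

Write $M_j=2^jn$ and $x_j=\log(1/\delta)+j+1$, so that $\sum_{j\ge0}e^{-x_j}\le\delta$. We may assume that $K_0$ and all regrets that appear are finite. We use Ville's (1939) inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

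**Lemma A.1.** *Suppose Assumption 4.2 holds and $g_k\ll f_k$ for all $k$. Then almost surely, for all $N\ge n$,*
$$\sum_{k\le N}\log\frac{f_{N+1}}{f_k}(X_k)\ge-nK_0 .$$

*Proof.* Let $\ell_N(q)=\sum_{k\le N}\log q(X_k)$. The case $N=n$ follows from the definition of $K_0$. For $N>n$, either $f_{N+1}=f_N$, or $f_{N+1}$ results from fine-tuning $f_N$ on $X_1,\dots,X_N$. In both cases
$$\ell_N(f_{N+1})\ge\ell_N(f_N)=\ell_{N-1}(f_N)+\log f_N(X_N).$$
Since $f_N(X_N)>0$ almost surely, induction finishes the proof. ∎

The condition $g_k\ll f_k$ holds in Theorems 4.3, 4.6 and 7.1.

### A.2 A Likelihood Inequality for Adaptively Generated Data

In this subsection the $g_k$ are arbitrary conditional densities. Fix a horizon $M$, and write $R=R_M(\mathcal F)\ge0$ and $D=R+2$.

**Lemma A.2.** *There is a set $\mathcal N\subset\mathcal F$ with $|\mathcal N|\le e^D$ such that each $q\in\mathcal F$ has some $h\in\mathcal N$ with $H^2(q,h)\le2D/M$.*

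*Proof.* Let $K=\lfloor2e^R\rfloor+1\le e^D$. Suppose $h_1,\dots,h_K\in\mathcal F$ have pairwise squared distances above $2D/M$. For $i\ne i'$,
$$\int\min(h_i^{\otimes M},h_{i'}^{\otimes M})\le\big(1-H^2(h_i,h_{i'})/2\big)^M\le e^{-D}\le1/K.$$
Nonnegative numbers satisfy $\max_iv_i\ge\sum_iv_i-\sum_{i<i'}\min(v_i,v_{i'})$. Integrating gives $e^R\ge K-(K-1)/2>e^R$, a contradiction. So a maximal separated set has fewer than $K$ points, and it is the required net. ∎

**Lemma A.3.** *Let $a_k(\cdot)$ be $[0,1]$-valued functions determined by $X_1,\dots,X_{k-1}$, and let $x\ge0$. With probability at least $1-e^{-x}$, for all $N\le M$ and $q\in\mathcal F$,*
$$\sum_{k\le N}\log\Big(\frac{a_kq}{g_k}(X_k)+1-\int a_kq\Big)\le R+x .$$

*Proof.* Consider a channel that reads $y_1,\dots,y_M$ in order. At step $k$ it outputs $y_k$ with probability $a_k(y_k)$, and otherwise outputs a fresh draw from $g_k$. Both $a_k$ and $g_k$ are computed from the earlier outputs. If the input has density $w$, the first $N$ outputs have density
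$$W_N[w](z_{1:N})=\sum_{A\subset[N]}\ \prod_{k\in A}a_k(z_k)\prod_{k\in[N]\setminus A}g_k(z_k)\int w(z_A,y_{[M]\setminus A})\prod_{k\in[N]\setminus A}(1-a_k(y_k))\,dy_{[M]\setminus A}.$$
This expression is linear and pointwise monotone in $w$. Also $W_0[w]=1$ and $\int W_N[w]\,dz_N=W_{N-1}[w]$. For a product input,
$$W_N[q^{\otimes M}](z_{1:N})=\prod_{k\le N}\Big(a_kq+\Big(1-\int a_kq\Big)g_k\Big)(z_k).$$
The function $w^*=e^{-R}\sup_{q\in\mathcal F}q^{\otimes M}$ is a probability density, and $W_N[q^{\otimes M}]\le e^RW_N[w^*]$ for every $q\in\mathcal F$. Apply Ville's inequality to the supermartingale $W_N[w^*](X_{1:N})/\prod_{k\le N}g_k(X_k)$. ∎

**Lemma A.4.** *Define*
$$\Xi(\mathcal F,M)=\max_{0\le N\le M}\ \sup_{q\in\mathcal F}\ \sum_{k\le N}\Big[\log\frac q{g_k}(X_k)+\frac1{16}H^2(q,g_k)\Big].$$
*For every $x\ge0$, we have $\Xi(\mathcal F,M)\le30D+3x$ with probability at least $1-e^{-x}$.*

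*Proof.* If $M<20D$, the Hellinger terms total at most $M/8\le3D$, and Lemma A.3 with $a_k\equiv1$ suffices. So assume $r^2:=2D/M\le1/10$.

For each $h\in\mathcal N$ take $a_k=g_k/(g_k+h)$, with value $1/2$ where the denominator vanishes. The variable $1/(2a_k(X_k))$ has conditional mean at most one. Put $x'=x+D+1$. By Lemma A.3, Ville's inequality and a union bound, the following holds with probability at least $1-e^{-x}$. For every $h\in\mathcal N$, the conclusion of Lemma A.3 holds with $x'$ in place of $x$, and
$$\sum_{k\le N}\log(2a_k(X_k))\ge-x'\qquad\text{for all }N\le M.$$

Fix $q$, and choose $h\in\mathcal N$ with $H(q,h)\le r$. Let $\psi_k=1-2a_k=(h-g_k)/(h+g_k)$. The inequality $(u+v)^2\ge4uv$ gives
$$2\log\Big(\frac{a_kq}{g_k}(X_k)+1-\int a_kq\Big)\ge\log\frac q{g_k}(X_k)+\log(2a_k(X_k))+\log\Big(1+\int q\psi_k\Big).\tag{3}$$

It remains to bound the last term from below. Let $T_k=\int(h-g_k)^2/(h+g_k)$. Then
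$$H^2(h,g_k)\le T_k\le2,\qquad\int h\psi_k=T_k/2,\qquad\int h\psi_k^2\le T_k .$$
Since $|q-h|\le(\sqrt q-\sqrt h)^2+2\sqrt h\,|\sqrt q-\sqrt h|$ and $|\psi_k|\le1$, Cauchy–Schwarz yields
$$\Big|\int(q-h)\psi_k\Big|\le r^2+2r\sqrt{T_k}\le5r^2+T_k/4 .$$
Hence $1+\int q\psi_k\ge(1+T_k/4)(1-5r^2)$. Using $T_k\ge H^2(q,g_k)/2-r^2$, we get
$$\log\Big(1+\int q\psi_k\Big)\ge\frac{T_k}8-10r^2\ge\frac1{16}H^2(q,g_k)-11r^2 .$$
Summing (3) over $k\le N$ gives $\Xi(\mathcal F,M)\le2(R+x')+x'+22D\le30D+3x$. ∎

### A.3 Stability over Infinitely Many Generations

*Proof of Theorem 4.3.* Here $g_k=f_k$. Put $U_j=nK_0+\Xi(\mathcal F,M_j)$. By Lemma A.1 and the definition of $\Xi$,
$$\sum_{k\le N}H^2(f_{N+1},f_k)\le16U_j\qquad(n\le N\le M_j).\tag{4}$$
Taking $N=n$ gives
$$H(p_0,p_{\rm data})\le4\sqrt{U_0/n}.\tag{5}$$

Now let $j\ge1$ and $M_{j-1}\le N\le M_j$. Apply (4) at $N$ and at $M_{j-1}$, keeping only the terms $k\le M_{j-1}$. The triangle inequality through each $f_k$, followed by Minkowski's inequality, gives
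$$\sqrt{M_{j-1}}\;H(f_{N+1},f_{M_{j-1}+1})\le8\sqrt{U_j}.\tag{6}$$
Adding (5) and (6) over the doublings,
$$\sup_tH(p_t,p_{\rm data})\le12\sum_{j\ge0}\sqrt{U_j/M_j}.\tag{7}$$

By Lemma A.4, with probability at least $1-\delta$ we have $U_j\le nK_0+30(R_{M_j}+2)+3x_j$ for all $j$. Substitute this in (7). Since $\sum_j2^{-j/2}\sqrt{j+1}<\infty$ and $\mathcal E_n\ge n^{-1/2}$, we obtain (1).

If $\mathcal E_n<\infty$, letting $\delta\to0$ shows that the series in (7) converges almost surely. By (6), $\sqrt{p_t}$ is then Cauchy in $L^2$. ∎

### A.4 The Proof of Corollary 4.5

**(a)** This is (2).

**(b)** Take a $1/(LN)$-net of the parameter set with at most $(1+2rLN)^d$ points. On each cell, every $N$-fold likelihood is at most $e$ times that of the center. Hence $R_N\le1+d\log(1+2rLN)$, and (1) applies.

**(c)** Let $\omega(u)$ be the logarithm of the sup-norm $u$-covering number of $\{\log q:q\in\mathcal F\}$. The regret bounds of Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (2001) give, for an absolute $C$ and every $u>0$,
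$$R_N\le\omega(u)+C\sqrt N\int_0^u\sqrt{\omega(v)}\,dv+CNu^2 .$$
Here $\omega(u)=O(u^{-d/\beta})$ (Kolmogorov and Tikhomirov, 1959). Choosing $u=N^{-\beta/(2\beta+d)}$ gives $R_N=O(N^{d/(2\beta+d)})$, and (1) applies.

**(d)** For $i\ge0$, let $\mathcal F_i=\{q\in\mathcal F:H(q,p_{\rm data})\le2^i/\sqrt n\}$. For $N=M_j$, its parameter set has an $N^{-1/2}$-net with at most $(1+2^{i+1+j/2}/c)^d$ points. On the cell with center $\theta'$, Taylor's theorem bounds every likelihood ratio against $p_{\theta'}$ by
$$\exp\Big(\Big\|N^{-1/2}\sum_{k\le N}\nabla\log p_{\theta'}(z_k)\Big\|+L/2\Big).$$
Its mean under $p_{\theta'}^{\otimes N}$ is at most $2^de^{Ld+L/2}$. Therefore $R_{M_j}(\mathcal F_i)\le C(1+i+j)$.

Apply Lemma A.4 to all pairs $(\mathcal F_i,M_j)$ with $x=x_j+i+1$. The total failure probability is at most $\delta$. Let $i$ be the least index for which every $p_t$ lies in $\mathcal F_i$; it exists because $H\le\sqrt2$. Then (7) holds with $\mathcal F_i$ in place of $\mathcal F$, so $Z=\sqrt n\sup_tH(p_t,p_{\rm data})$ satisfies
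$$Z\le C\big(\sqrt{nK_0}+\sqrt{\log(e/\delta)}+\sqrt i\big).$$
If $i\ge1$, then $Z>2^{i-1}$, and so $C\sqrt i\le Z/2+C'$. Rearranging proves the claim. ∎

## Appendix B. The Proof of Theorem 4.6

Constants in this appendix depend only on $B$, and we work on the common support of $\mathcal F$. Put $s=\gamma/(1+\gamma)$, so that $g_k=(1-s)f_k+sp_{\rm data}$ for all $k\ge1$. Bounded ratios give, for $q,h\in\mathcal F$,
$$\mathbb E_{g_k}\log^2(q/h)+\mathbb E_{g_k}(q/h-1)^2\le CH^2(q,h).\tag{8}$$

**Lemma B.1.** *Let $\eta_0=1/(4B^2)$, $0<\eta\le\eta_0$, $x\ge0$ and $D=R_M+2$. With probability at least $1-e^{-x}$, for all $N\le M$ and $q\in\mathcal F$,*
$$\sum_{k\le N}\Big[\log\frac q{f_k}(X_k)-\mathbb E_{g_k}\log\frac q{f_k}\Big]\le C\eta\sum_{k\le N}H^2(q,f_k)+\frac{C(D+x)}\eta .$$

*Proof.* Write $\log(q/f_k)=\log(h/f_k)+\log(q/h)$, where $h$ is the net point from Lemma A.2. We use two events for each $h$, each failing with probability at most $e^{-x'}$, where $x'=x+D+1$.

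For the first piece, $Y_k=\log(h/f_k)(X_k)$ satisfies $|\eta Y_k|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, Ville's inequality gives
$$\sum_{k\le N}(Y_k-\mathbb E_{g_k}Y_k)\le\eta\sum_{k\le N}\mathbb E_{g_k}Y_k^2+x'/\eta .$$
By (8), $\mathbb E_{g_k}Y_k^2\le C(H^2(q,f_k)+D/M)$.

For the second piece, use Lemma A.3 with $a_k=\eta_0g_k/h\le1$. Let $u=q/h-1$ and $\mu_k=\mathbb E_{g_k}u$. The lemma reads
$$\sum_{k\le N}\log\big(1+\eta_0(u(X_k)-\mu_k)\big)\le R_M+x' .$$
We have $|\eta_0(u-\mu_k)|\le1/4$, and $\log(1+y)\ge y-y^2$ in this range. Taylor's theorem on $1+u\in[1/B,B]$ also gives $u-B^2u^2/2\le\log(1+u)\le u-2\eta_0u^2$. Hence
$$\begin{aligned}\eta_0^{-1}\log\big(1+\eta_0(u-\mu_k)\big)&\ge u-2\eta_0u^2-\mu_k-2\eta_0\mu_k^2\\&\ge\log(1+u)-\mathbb E_{g_k}\log(1+u)-C\,\mathbb E_{g_k}u^2 .\end{aligned}$$
By (8), $\mathbb E_{g_k}u^2\le CD/M$. So the centered sum of the second piece is at most $C(D+x)$. ∎

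*Proof of Theorem 4.6.* Let $\alpha(q)=\mathrm{KL}(p_{\rm data}\|q)^{1/2}$, so that $\alpha(q)\ge H(q,p_{\rm data})$. This is the $L^2(p_{\rm data})$ norm of $\phi(q/p_{\rm data})$, where $\phi(v)=\sqrt{v-1-\log v}$. Since $\phi$ is Lipschitz on $[1/B,B]$,
$$|\alpha(q)-\alpha(q')|\le CH(q,q')\qquad(q,q'\in\mathcal F).\tag{9}$$
Moreover,
$$\mathbb E_{g_k}\log(f_k/q)=(1-s)\mathrm{KL}(f_k\|q)+s\big(\alpha(q)^2-\alpha(f_k)^2\big).$$

Put $e_j^2=(R_{M_j}+2+x_j)/M_j$ and $E=\sum_je_j$, which we may assume finite. Apply Lemma B.1 at each horizon $M_j$, with $x=x_j$ and a deterministic $\eta_j$ chosen below. Combine it with Lemma A.1 and $\mathrm{KL}\ge H^2$. With probability at least $1-\delta$, for all $j$, all $n\le N\le M_j$ and $q=f_{N+1}$,
$$(1-s-C\eta_j)\sum_{k\le N}H^2(q,f_k)+s\sum_{k\le N}\big(\alpha(q)^2-\alpha(f_k)^2\big)\le nK_0+\frac{CM_je_j^2}{\eta_j}.\tag{10}$$

Let $A_j=\max_{k\le M_j+1}\alpha(f_k)$ and $A_{-1}=0$. If $A_j>A_{j-1}$, the maximum is attained at some $q=f_{N+1}$ with $\max(n,M_j/2)\le N\le M_j$. All $k\le N$ have $\alpha(f_k)\le A_j$, and at least $M_j/2$ of them have $\alpha(f_k)\le A_{j-1}$. We apply (10) at this $N$. The resulting increment bounds are trivial when $A_j=A_{j-1}$.

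*Case $s\le1/2$.* Take $\eta_j$ to be a constant with $C\eta_j\le1/4$. The second sum in (10) is nonnegative, so (9) gives
$$(A_j-A_{j-1})^2\le C'(2^{-j}K_0+e_j^2).$$
Take square roots and sum over $j$.

*Case $s>1/2$.* Take $\eta_j=ce_j/E$, with $c\le\eta_0$ and $16Cc\le1/2$. Since $H^2(q,f_k)\le4A_j^2$, inequality (10) gives
$$\tfrac14(A_j^2-A_{j-1}^2)\le4C\eta_jA_j^2+Ce_jE/c+2^{-j}K_0 .$$
Summing over $j\le J$ and using $A_j\le A_J$ yields $A_J^2\le A_J^2/2+4CE^2/c+8K_0$.

In both cases $\sup_jA_j\le C''(\sqrt{K_0}+E)$, which implies (1). ∎

## Appendix C. The Proof of Theorem 5.1

**The class.** Write $\epsilon_j=\epsilon(M_j)$, so that $2^{-\kappa}\le\epsilon_{j+1}/\epsilon_j\le1$. Choose an integer $L$ with $2^{-(1-2\kappa)L}\le1/4$, and put $c=2^{-L-5}$. Let $J$ be the least index with $\sum_{i\le J}\epsilon_i\ge\frac12\min\{1,\sum_i\epsilon_i\}$. Define
$$\theta_j=c\sum_{0\le i\le\min(j,J)}\epsilon_i\in[0,1],$$
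with $\theta_j=0$ for $j<0$.

A data point is $(z,y)\in\mathbb R\times[Q]$, where $Q$ is chosen sufficiently large after all other parameters. Under $p_{\rm data}$, $z$ is standard normal and $y$ is independent and uniform. A model of *level* $j\in\{0,\dots,J+L\}$ has independent coordinates, with
$$z\sim\mathcal N(\theta,1),\quad\theta\in[\theta_j,1],\qquad\Pr(y)\propto\exp\big(\epsilon_j^2\mathbf 1_S(y)\big),\quad S\subset[Q],\ |S|=M_j .$$
Let $\mathcal F$ consist of these models and $p_{\rm data}$.

**The regret.** The regret is at most the sum of the regrets of the two coordinate families. Gaussians with means in $[0,1]$ contribute $\log(1+\sqrt{N/2\pi})$.

For the second coordinate, first let $n\le N\le\sqrt Q$. Let $\rho$ count the indices $k\le N$ at which $y_k$ repeats an earlier value. Every log-likelihood ratio against the uniform law is at most
$$\max_j\epsilon_j^2\min(N,M_j)+\rho\le N\epsilon(N)^2+\rho,$$
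because $\epsilon(N)$ is nonincreasing and $N\epsilon(N)^2$ is nondecreasing. Under the uniform law, $\mathbb Ee^\rho\le(1+2N/Q)^N\le e^2$. So this coordinate contributes at most $N\epsilon(N)^2+2$.

If $N>\sqrt Q$, it contributes at most the logarithm of the number of its distributions, which is at most $\log(J+L+2)+M_{J+L}\log Q$. We have
$$N\epsilon(N)^2\ge(N/n)^{1-2\kappa}C_\kappa\log n,\tag{11}$$
so this contribution is below $N\epsilon(N)^2$ when $Q$ is large. For large $C_\kappa$, (11) also shows that the Gaussian contribution plus $2$ is at most $N\epsilon(N)^2$. This proves part 1.

**A good event.** Let $\xi_k$ be $z_k$ minus the mean of the model that generated it. The $\xi_k$ are i.i.d. standard normal. We require that
$$\max_{N\le M_j}\Big|\sum_{k\le N}\xi_k\Big|\le M_j\epsilon_j/8\quad\text{for all }j,$$
and that $y_1,\dots,y_{M_{J+L}}$ are distinct. The first condition fails with probability at most $\sum_j2e^{-M_j\epsilon_j^2/128}\le1/4$, by the Gaussian maximal inequality and (11). The second fails with probability at most $eM_{J+L}^2/Q\le1/4$.

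On this event, for $N\le M_{J+L}$, the best average log-likelihood at level $i$ equals, up to a term common to all models,
$$\epsilon_i^2\min(1,M_i/N)-\tfrac12\operatorname{dist}(\bar z_N,[\theta_i,1])^2-\zeta_i .\tag{12}$$
Here $\zeta_i=\log(1+M_i(e^{\epsilon_i^2}-1)/Q)$ lies in $[0,\epsilon_{J+L}^2/8]$ for large $Q$. The corresponding value for $p_{\rm data}$ is $-\bar z_N^2/2\le0$.

**The drift.** We prove the following claim by induction over multiples $N$ of $n$: if $M_j/2<N\le M_j$ and $j\le J+L$, then the model fitted on $N$ points has mean at least $\theta_{j-L}$.

By the induction hypothesis, at most $M_{i+L}$ of the first $N$ samples were generated with mean below $\theta_i$. This also holds trivially for $N=n$. All generating means lie in $[0,1]$. So their average falls short of $\theta_j$ by at most
$$\sum_{i=0}^j(\theta_i-\theta_{i-1})\frac{M_{i+L}}N\le c\,2^{L+1}\epsilon_j\sum_{i=0}^j2^{-(1-\kappa)(j-i)}\le\epsilon_j/4 .$$
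The average noise is at most $\epsilon_j/4$ in absolute value, so $\operatorname{dist}(\bar z_N,[\theta_j,1])\le\epsilon_j/2$. Thus (12) is at least $3\epsilon_j^2/4$ at level $j$. At any level $i\le j-L$ it is at most
$$\epsilon_i^2M_i/N\le2\cdot2^{-(1-2\kappa)(j-i)}\epsilon_j^2\le\epsilon_j^2/2 .$$
Every maximizer therefore has level above $j-L$, which proves the claim.

At $N=M_{J+L}$, the fitted mean is at least $\theta_J\ge\frac c2\min\{1,\sum_i\epsilon_i\}$. Finally, $H(\mathcal N(\theta,1),\mathcal N(0,1))\ge\theta/3$ for $\theta\in[0,1]$, and taking marginals cannot increase $H$. This proves part 2. ∎

## Appendix D. The Proof of Theorem 6.1

**The class.** Put
$$m=\lfloor\lambda n\rfloor,\quad w=\frac{40(1+\gamma)\log n}m,\quad L=\lceil80\log n\rceil,\quad\tau=n^{-4},\quad Q=n^C,$$
where $C\ge9$ is a large integer depending on $\lambda$ and $\gamma$. The sample space is the disjoint union of a point $*$ and sets $A_0,\dots,A_n$, each of size $Q$. Write $\mathsf U(A)$ for the uniform law on $A$, and let $p_{\rm data}=\mathsf U(A_0)$. For $1\le k\le n$, the models of level $k$ are
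$$c_k\mathsf U(A_0)+\frac k{2n}\delta_*+w\,\mathsf U(A_k)+\tau\,\mathsf U(S),\qquad c_k=1-\frac k{2n}-w-\tau\ge\frac14 .$$
Here $S\subset A_{k-1}$ and $1\le|S|\le L$, with $|S|=1$ required at level $1$. Together with $p_{\rm data}$, these form a class with $\log|\mathcal F|=O(\log^2n)$.

**Generation zero.** The level-1 model with $S=\{X_1\}$ has likelihood ratio at least $\tau Qc_1^n$ against $p_{\rm data}$. Since $1-c_1=O(\log n/n)$, this exceeds one for large $C$. Higher levels have ratio $c_k^n<1$. So $p_0$ has level $1$, and its total variation error is at most $1-c_1$.

**Later generations.** Suppose the current model has level $k<n$. The number of points of $A_k$ in the corrected batch is binomial with mean $40\log n$. By Chernoff's bounds, it lies in $[2,L]$ except with probability $2n^{-5}$. No point is drawn from the component $\mathsf U(S)$, except with probability $m\tau$. In the first round, all training points in $A_0$ are also distinct, except with further probability $(n+m)^2/Q$. Over $n$ rounds these failure probabilities total $o(1)$.

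Outside these failures, the training set lies in $A_0\cup\{*\}\cup A_k$, and only levels $k$ and $k+1$ can have positive likelihood. Take the level-$(k+1)$ model whose $S$ is the observed subset of $A_k$, and compare it with any level-$k$ model:

- Each point of $A_k$ contributes a likelihood ratio of at least $\tau Q/L\ge1$.
- Each other point contributes at least $1-2/n$.
- When $k=1$, one point of $A_0$ may cost an additional factor of at most $1+4\tau Q\le Q$.

The total ratio is at least $(1-2/n)^{n+m}\tau^2Q/L^2$, which exceeds one for large $n$. Hence the next model has level $k+1$. After $n-1$ rounds, the model puts mass $1/2$ on $*$, where $p_{\rm data}$ puts none. ∎

## Appendix E. The Proofs for Verification

*Proof of Theorem 7.1.* Let $J_k=-\log f_k(V)\ge0$, so that $f_k=e^{-J_k}g_k$ on $V$. Define
$$\bar J_N=\frac1N\sum_{k\le N}J_k,\qquad d_N^2=\frac1N\sum_{k\le N}H^2(g_{N+1},g_k),\qquad U_j=nK_0+\Xi(\mathcal F_V,M_j).$$
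By Lemma A.4, $G:=\sum_{j\ge1}U_j/M_j\le C\Gamma$ with probability at least $1-\delta$.

All samples lie in $V$, so Lemma A.1 becomes
$$\sum_{k\le N}\log\frac{g_{N+1}}{g_k}(X_k)\ge N(J_{N+1}-\bar J_N)-nK_0 .$$
Since $g_{N+1}\in\mathcal F_V$, it follows that for $j\ge1$,
$$J_{N+1}-\bar J_N+d_N^2/16\le U_j/N\qquad(M_{j-1}\le N<M_j).\tag{13}$$

Divide (13) by $N+1$ and sum over $n\le N<T$. We have $(J_{N+1}-\bar J_N)/(N+1)=\bar J_{N+1}-\bar J_N$ and $\bar J_n=0$. The sum of $1/(N(N+1))$ over $M_{j-1}\le N<M_j$ is $1/M_j$. Hence, for every $T\ge n$,
$$\bar J_T+\frac1{16}\sum_{N=n}^{T-1}\frac{d_N^2}{N+1}\le G .\tag{14}$$
Using (13) again at $N=T$ gives $J_{T+1}+d_T^2/16\le3G$. This proves the first assertion, because $f_{T+1}(V^c)\le J_{T+1}$.

For the second assertion, let $v_N=\frac1N\sum_{k\le N}\sqrt{g_k}\in L^2$. Then $v_n=\sqrt{p_{\rm data}}$ and $\|\sqrt{g_{N+1}}-v_N\|\le d_N$, so $\|v_{N+1}-v_N\|\le d_N/(N+1)$. Cauchy–Schwarz and (14) give
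$$\|v_T-v_n\|\le\sqrt{16G\log(T/n)}.$$
Also $H^2(f_{T+1},g_{T+1})=2(1-e^{-J_{T+1}/2})\le J_{T+1}$. Therefore
$$H(f_{T+1},p_{\rm data})\le\sqrt{3G}+\sqrt{48G}+\sqrt{16G\log(T/n)} .$$
Taking $T=N_t$ finishes the proof. ∎

*Proof of Proposition 7.2.* Put $\rho=\sqrt{\tau/n}$ and $\beta=1/\sqrt{n\tau}$. On $\mathbb R\times\{0,1\}$, let $V=\mathbb R\times\{1\}$ and
$$q_\theta=\mathcal N(\theta,1)\otimes\mathrm{Bernoulli}(e^{-J(\theta)}),\qquad\theta\in[0,\rho].$$
Here $J(0)=0$, and $J(\theta)=\beta(\rho-\theta)\le1/n$ for $\theta>0$. Take $p_{\rm data}=q_0$. Each coordinate family has regret at most $\log(N+1)$.

On verified data with first-coordinate mean $\bar z_N$, maximum likelihood maximizes $\bar z_N\theta-\theta^2/2-J(\theta)$. Suppose $\bar z_N\ge2/\sqrt n$. The value at $\min(\bar z_N,\rho)$ is then at least $2/n-1/n$, which exceeds the value $0$ at $\theta=0$. So the maximizer is $\hat\theta_N=\min(\bar z_N+\beta,\rho)$. As long as $\bar z_N\ge2/\sqrt n$ and $\hat\theta_N<\rho$, we therefore have
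$$\bar z_{N+1}=\bar z_N+\frac{\beta+\xi_{N+1}}{N+1},$$
where the $\xi_k$ are i.i.d. standard normal.

Consider the event that $\bar z_n\ge4/\sqrt n$ and that all partial sums $\sum_{n<k\le N}\xi_k/k$ are at least $-2/\sqrt n$. By independence and Kolmogorov's maximal inequality, it has probability at least $\frac34\Pr(\mathcal N(0,1)\ge4)$. On this event, $\bar z_N\ge2/\sqrt n$ until $\hat\theta_N$ reaches $\rho$.

Let $T=\lceil ne^\tau\rceil$. Either $\hat\theta_N=\rho$ for some $N<T$, or
$$\bar z_T\ge\frac2{\sqrt n}+\beta\sum_{n<k\le T}\frac1k\ge\beta(\tau-1)\ge\rho/2 .$$
In both cases some $N\le T$ has $\hat\theta_N\ge\rho/2$. The squared Hellinger error of that model is at least $\rho^2/36=\tau/(36n)$. ∎
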